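# Mean Field Nets Can Lose a Factor √N/log N in Jitter Tolerance on the Random-Dot Grammar

Claude

*Autonomous unpublished manuscript*

## Abstract

Mjolsness derived neural nets for recognizing jittered, unlabelled dot patterns by approximating a Bayesian sum over permutations. We determine, up to a logarithmic factor, how much tolerance to jitter the mean field approximation can cost. The setting is planar, with Gaussian jitter $\sigma$, known translation, and no missing or extra dots.

We construct two models of $N+1$ dots which exact inference tells apart whenever $\sigma=o(\sqrt N)$. For $C\log N\le\sigma\le\sqrt N$, the mean field (Sinkhorn) net, the Bethe approximation, the elastic net and correlation matching all do asymptotically no better than guessing. This holds at the Bayesian temperature, at the global optimum, and for every threshold on the difference of objectives. Conversely, on no pair of $N$-dot models do the mean field and Bethe nets lose more than a factor $O(\sqrt N)$ in jitter. A second pair of models defeats these two nets at all lower temperatures as well, including zero, when $N^{1/4+\epsilon}\le\sigma=o(\sqrt N)$.

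## 1 INTRODUCTION

We ask how far the networks of (Mjolsness, 1990) could be improved by doing Bayesian inference exactly. In that paper's random-dot grammar, the likelihood of an image is a sum over all correspondences between model dots and image dots, that is, a permanent. Three substitutes for the sum are discussed there, and all three remain in use.

- The mean field net (Kosowsky and Yuille, 1994) underlies softassign (Gold et al., 1998) and Sinkhorn matching (Cuturi, 2013).
- The elastic net (Durbin and Willshaw, 1987) uses the Gaussian mixture likelihood.
- Correlation of blurred images reappears as kernel correlation (Tsin and Kanade, 2004).

We also treat the Bethe approximation, which is the objective of belief propagation (Chertkov et al., 2010; Vontobel, 2013).

The known guarantees mostly concern the value of the permanent. For $N$ dots, mean field theory is accurate within a factor $e^N$ (Linial et al., 2000), and the Bethe approximation within $2^{N/2}$ (Anari and Rezaei, 2019). An error in value need not harm recognition, since a systematic offset can be absorbed into the decision threshold. Moreover, when the Gaussian means lie within $O(\sigma)$ of one another, the exact image distribution is within bounded $\chi^2$ divergence of the mixture used by the elastic net (Han and Niles-Weed, 2024). One might therefore expect a calibrated net to tolerate about as much jitter as exact inference does.

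We show that it may tolerate polynomially less. The example is a ring of $N$ dots with unit spacing. Exact inference finds its rotation, to a small fraction of the spacing, as long as $\sigma=o(\sqrt N)$. Yet for $C\log N\le\sigma\le\sqrt N$, all four objectives are with high probability independent of the rotation to within $CN^3e^{-c\sigma}$. Local minima play no part in this failure. We know of no earlier polynomial separation in noise tolerance between the exact likelihood and its calibrated mean field or Bethe approximations.

Section 2 defines the networks and the ring. Section 3 proves that the objectives are flat (Theorem 1). Section 4 turns flatness into recognition errors, at the Bayesian temperature (Theorem 2) and below it (Theorem 3). Section 5 shows that the loss in Theorem 2 is nearly the largest possible for the mean field and Bethe nets (Theorem 4).

## 2 EXAMPLE: A RING OF DOTS

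### 2.1 The Grammar

A model is a list $U=(u_m)$ of points in the plane. We use the random-dot grammar with two models of equal size and with the global translation fixed at zero.

| | |
|---|---|
| choose a model | $\Gamma^0$: root → $U$ or $U'$, each with probability $1/2$ |
| jitter | $\Gamma^1$: $u_m\to x_m=u_m+Z_m$, with independent $Z_m\sim\mathcal N(0,\sigma^2I_2)$ |
| scramble | $\Gamma^2$: the $x_m$ are listed in uniformly random order |

The likelihood of $U$ is proportional to the permanent of
$$K_{mi}=\exp(-|x_i-u_m|^2/2\sigma^2).$$
The *Bayes rule* picks the model with the larger permanent, and it has the least error probability of any rule. Our objectives are symmetric in the image dots, so in proofs we may number those dots as in $\Gamma^1$.

Throughout, $c$ and $C$ are positive constants whose values may change. They are absolute, except that in Section 4.3 they may depend on $\epsilon$. We take $N$ sufficiently large.

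### 2.2 The Networks

For a probability vector $p$ and $\gamma\in\{0,1\}$, let
$$H_\gamma(p)=-\sum_ip_i\log p_i+\gamma\sum_i(1-p_i)\log(1-p_i).$$
Then $H_0-1\le H_1\le H_0$, and both functions vanish at the vertices of the simplex. Both are concave on the simplex; for $H_1$ this is a theorem of (Vontobel, 2013).

At inverse temperature $\beta$, put $\tau^2=\sigma^2/\beta$ and
$$F_\gamma(U)=\min_V\Big\{\tfrac12\sum_{m,i}V_{mi}|x_i-u_m|^2-\tau^2\sum_mH_\gamma(V_m)\Big\},\tag{1}$$
where $V$ is doubly stochastic with rows $V_m$.

The *mean field net* computes $F_0$. Up to the scale factor $\sigma^2$, this is the saddle value of equation (18) of (Mjolsness, 1990), in the limit $A\to\infty$ prescribed there. The *Bethe net* computes $F_1$. The Bayesian temperature is $\beta=1$. At $\beta=\infty$ both nets return the cost of the most probable assignment.

The two nets without match variables are
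$$F_{\rm el}(U)=-\sigma^2\sum_i\log\sum_mK_{mi},\qquad F_{\rm cor}(U)=-\sigma^2\sum_{m,i}K_{mi}.\tag{2}$$
The first is the elastic net, in the form where each image dot chooses a model dot. The second is the correlation objective, equation (23) of (Mjolsness, 1990).

A *threshold rule* for an objective $F$ announces one model if $F(U)-F(U')\le\theta$, and the other model otherwise. The threshold may depend on the models, $\sigma$ and $\beta$, but not on the image. The usual winner-take-all circuit has $\theta=0$.

### 2.3 Exact Inference on the Ring

Let $R=N/2\pi$ and
$$u(t)=R\big(\cos(t/R),\ \sin(t/R)\big),\qquad U_s=\big(u(m+s)\big)_{m=0}^{N-1}.$$
The dots are a unit arc length apart, and the pose $s$ is defined modulo 1. Regard the image dots as complex numbers and form
$$\Pi=(-1)^{N-1}\prod_i\frac{x_i}{|x_i|}.$$

**Proposition 1.** For an image of $U_s$,
$$\mathbb E|\Pi-e^{2\pi is}|^2\le32\pi^2\sigma^2/N.$$
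Hence the Bayes rule for $U_0$ against $U_{1/2}$ has error at most $16\pi^2\sigma^2/N$.

**Proof:** We have $\Pi=e^{2\pi is}\prod_me^{i\alpha_m}$, where the angular errors $\alpha_m$ are independent, identically distributed and symmetric. Also $|e^{i\alpha_m}-1|\le2|Z_m|/R$. Therefore
$$\mathbb E|\Pi-e^{2\pi is}|^2=2\big(1-(\mathbb E\cos\alpha_1)^N\big)\le N\,\mathbb E|e^{i\alpha_1}-1|^2\le8N\sigma^2/R^2.$$
Deciding by the sign of $\operatorname{Re}\Pi$ errs only when the squared distance is at least 2. QED

This product has the form of the polarization operator of (Resta, 1998). That one-dimensional particle systems with bounded fluctuations retain a phase is known from (Aizenman et al., 2001). Our task is to show that the networks lose it.

## 3 THE OBJECTIVE FUNCTIONS ARE FLAT

### 3.1 Three Lemmas

Write $x_i=(\rho_i/R)\,u(t_i)$, with radius $\rho_i$ and position $t_i\in\mathbb R/N\mathbb Z$. Put $D=3\sigma\sqrt{\log N}$. Call an image of the ring *regular* if

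1. $|Z_m|\le D$ for every $m$, and
2. every arc of length $\Delta\in[200\log N,N]$ contains at least $\Delta/2$ of the $t_i$.

For $\sigma\le\sqrt N$, the first condition gives $|\rho_i-R|\le D=o(R)$.

**Lemma 1.** For any pose, the image is regular with probability at least $1-1/N$.

**Proof:** The first condition fails with probability at most $Ne^{-D^2/2\sigma^2}=N^{-7/2}$. The count in a half-open arc with integer endpoints and length $\ell$ is a sum of independent indicators with mean $\ell$. By Chernoff's bound it is below $3\ell/4$ with probability at most $e^{-\ell/32}$. Take a union bound over the at most $N^2$ such arcs with $\ell\ge190\log N$. Every arc of length $\Delta\ge200\log N$ contains one of them with $\ell\ge\Delta-2$. QED

The next lemma lets us treat the mean field and Bethe nets together. For a positive vector $w$, put
$$q=\frac{w}{\sum_iw_i},\qquad \Psi_\gamma(w)=\max_p\Big\{\sum_ip_i\log w_i+H_\gamma(p)\Big\}.$$

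**Lemma 2.** Let $\gamma\in\{0,1\}$.

(a) $\log\sum_iw_i-1\le\Psi_\gamma(w)\le\log\sum_iw_i$.

(b) Every maximizer satisfies $p_i\le2q_i$ for all $i$. If $\max_jp_j\le1/2$, it also satisfies $p_i\ge q_i/2$.

(c) There is an absolute constant $\eta_0>0$ and a holomorphic function $\Theta$, with $|\Theta|\le C$, on
$$\Big\{q\in\mathbb C^N:\ \sum q_i=1,\ \ \sum|q_i|<5,\ \ \max|q_i|<\eta_0\Big\},$$
such that $\Psi_\gamma(w)=\log\sum_iw_i+\Theta(q)$ whenever $w$ is positive and $q$ lies in this set.

**Proof:** For $\gamma=0$ we have $p=q$ and $\Theta=0$. Let $\gamma=1$. Part (a) follows from $H_0-1\le H_1\le H_0$.

(b) Suppose first that the maximizer is the vertex $p_1=1$. Moving mass $\delta$ to the other coordinates, in proportion to $w$, changes the objective by
$$\delta\log\Big(\sum_{j>1}w_j/w_1\Big)+O(\delta^2).$$
Thus $q_1\ge1/2$, as required.

A maximizer which is not a vertex has no zero coordinate, since moving mass $\delta$ there would gain $\delta\log(1/\delta)-O(\delta)$. It is therefore stationary:
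$$p_i(1-p_i)=\lambda q_i,\qquad\lambda=1-\sum_jp_j^2.\tag{3}$$
Now $\lambda\le1-p_i^2\le2(1-p_i)$ gives $p_i\le2q_i$. If $\max p_j\le1/2$, then $\lambda\ge1/2$, so $p_i\ge q_i/2$.

(c) Let $g(v)=(1-\sqrt{1-4v})/2=v+O(v^2)$. On $|\lambda-1|\le1/2$,
$$\sum_ig(\lambda q_i)-1=\lambda-1+O(\eta_0).$$
For small $\eta_0$, Rouché's theorem gives exactly one root $\lambda(q)$ in this disc. The root is simple, hence holomorphic in $q$. Put $p_i=g(\lambda q_i)$ and
$$\Theta(q)=-\log\lambda+\sum_i\log(1-p_i).$$
This function is bounded. For positive $q$ the root is real, and $p$ is a positive probability vector satisfying (3). By concavity it is a maximizer, and substitution gives the stated value. QED

The last lemma is the classical error bound for the trapezoidal rule (Trefethen and Weideman, 2014).

**Lemma 3.** Let $f$ be holomorphic and $N$-periodic on $|\operatorname{Im}z|\le y$, with $|f|\le M$ there. Then $\sum_{m=0}^{N-1}f(m+s)$ varies by at most $4NM/(e^{2\pi y}-1)$ over real $s$.

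**Proof:** Shifting the contour bounds the Fourier coefficients by $|\hat f(k)|\le Me^{-2\pi|k|y/N}$. The sum equals $N\sum_j\hat f(jN)e^{2\pi ijs}$. QED

### 3.2 Networks with Match Variables

**Theorem 1.** Let $200\log N\le\sigma\le\sqrt N$, let the image of the ring be regular, and suppose
$$\max\big(200\log N,\ \sigma^{3/2}N^{-1/2}\log N\big)\le\tau\le\sigma.\tag{4}$$
Then for $\gamma\in\{0,1\}$ and all poses $s,s'$,
$$|F_\gamma(U_s)-F_\gamma(U_{s'})|\le CN^3e^{-c\tau}.$$

**Notes.** (1) The Bayesian value $\tau=\sigma$ satisfies (4). (2) Translating the image adds to $F_\gamma(U_s)$ a term independent of $s$, so the conclusion is unchanged if the net also optimizes over translations. (3) Step 3 below compares ratios of match weights, in the spirit of the cyclical invariance of (Bernton et al., 2022). A bound of the same type for continuous log-concave marginals appears in (Chewi and Pooladian, 2023).

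**Proof of Theorem 1:** We express the optimum as a sum of one function $\psi$ over the model positions. We then show that $\psi$ is holomorphic in a strip of width proportional to $\tau$. Take all poses in $[0,1)$, fix $s$, and let $V$ be optimal for $U_s$. Write $u_m=u(m+s)$.

**Step 1. Duality.** Problem (1) is convex on a product of simplices. Its column constraints are linear and are satisfied by the uniform matrix, which is in the relative interior. Lagrange multipliers $b_i$ for these constraints therefore exist. For real $t$ define
$$w_i(t)=\exp\frac{b_i+u(t)\cdot x_i}{\tau^2},\qquad q_i(t)=\frac{w_i(t)}{\sum_jw_j(t)},$$
$$\psi(t)=\tau^2\Psi_\gamma(w(t)),\qquad\varphi(t)=\tau^2\log\sum_iw_i(t).$$
With $B=\frac12\sum_i|x_i|^2+\frac12NR^2+\sum_ib_i$, duality gives
$$F_\gamma(U_{s'})\ge B-\sum_m\psi(m+s')\quad\text{for all }s',\quad\text{with equality at }s'=s.\tag{5}$$
Each row $V_m$ attains the maximum defining $\psi(m+s)$. By Lemma 2(b) and the column constraints,
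$$\sum_mq_i(m+s)\ge\tfrac12\quad\text{for every }i.\tag{6}$$

**Step 2. Distant matches are negligible.** Comparing $V$ with the true permutation gives
$$\sum_{m,i}V_{mi}|x_i-u_m|^2\le N(D+1)^2+2\tau^2N\log N\le4ND^2.$$
Hence the numbers $d_m=\sum_iV_{mi}|x_i-u_m|$ satisfy $\sum_md_m\le2ND$.

For $|t-m-s|\le1$, using $V_m$ as a trial vector at $t$ gives
$$\psi(t)-\psi(m+s)\ge(u(t)-u_m)\cdot\sum_iV_{mi}x_i\ge-\tfrac12-d_m.$$
Walk around the ring from any model position to any real $t$, adding these inequalities. By Lemma 2(a), for all $t$ and $m$,
$$\varphi(t)-\varphi(m+s)\ge-N/2-2ND-\tau^2\ge-3ND.$$

Given $i$, choose $m+s$ within $1/2$ of $t_i$. Measuring $|t-t_i|$ around the circle,
$$(u(t)-u_m)\cdot x_i=R\rho_i\Big(\cos\frac{t-t_i}R-\cos\frac{m+s-t_i}R\Big)\le1-\frac{|t-t_i|^2}{10}.$$
Since $q_i(m+s)\le1$, it follows that
$$\tau^2\log q_i(t)\le1+3ND-|t-t_i|^2/10.$$
Put $\Lambda=10\sqrt{ND}$. As $ND/\tau^2\ge\sqrt N$, we obtain
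$$\sum_{i:\,|t-t_i|\ge\Lambda}q_i(t)\le N^{-2}\quad\text{for every real }t.\tag{7}$$
By (4) and $\sigma\le\sqrt N$, we also have, uniformly,
$$\Lambda/R=o(1),\qquad D\Lambda/R=o(\tau).\tag{8}$$

**Step 3. The matches spread over a length $O(\tau)$.** Fix a real $t$, and let $\dot u(t)$ be the unit tangent. Put $\xi_i=\dot u(t)\cdot x_i$ and $\bar\xi=\sum_iq_i(t)\xi_i$. We claim that
$$\sum_iq_i(t)\,|\xi_i-\bar\xi|\le C_1\tau\tag{9}$$
for an absolute constant $C_1\ge1$. The idea is that weight on two distant groups of image dots would leave too little weight for the dots between them.

Choose representatives $t_i\in(t-N/2,t+N/2]$, and call $i$ *near* if $|t_i-t|<\Lambda$. Let $\bar t$ be a median of the $t_i$ under $q(t)$. By (7), $|\bar t-t|<\Lambda$. For $\Delta\ge\tau$, define three sets of near indices:
$$J_-=\{t_i\le\bar t\},\qquad I=\{\bar t+\Delta\le t_i\le\bar t+2\Delta\},\qquad J_+=\{t_i\ge\bar t+3\Delta\}.$$
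Write $q_J=\sum_{i\in J}q_i$. Then $q_{J_-}(t)\ge1/3$. Let $P=q_{J_+}(t)$, and suppose $P>0$. The whole arc defining $I$ is then near, so $|I|\ge\Delta/2$ by regularity.

For $|t'-t|\le2\Lambda$ and $t''=(t+t')/2$,
$$u(t')-u(t)=2R\sin\frac{t'-t}{2R}\ \dot u(t'').$$
For near $i$,
$$\dot u(t'')\cdot x_i=\rho_i\sin\frac{t_i-t''}R=R\sin\frac{t_i-t''}R+O(D\Lambda/R).\tag{10}$$
Consequently, by (8), if $i,j$ are near and $t_j-t_i\ge\Delta$, then $(u(t')-u(t))\cdot(x_j-x_i)$ has the sign of $t'-t$ and has magnitude at least $|t'-t|\Delta/2$.

Comparing $I$ with $J_+$ when $t'\ge t$, and with $J_-$ when $t'\le t$, gives
$$q_I(t')\le\begin{cases}P^{-1}e^{-(t'-t)\Delta/2\tau^2},&0\le t'-t\le2\Lambda,\\[2pt] 3e^{-(t-t')\Delta/2\tau^2},&0\le t-t'\le2\Lambda.\end{cases}$$
Elsewhere on the circle $q_I(t')\le N^{-2}$ by (7), and everywhere $q_I\le1$. Sum these bounds over the model positions and use (6):
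$$\frac\Delta4\le\sum_mq_I(m+s)\le3+\frac{2\tau^2}{\Delta}\Big(4+\log\frac1P\Big).$$
Since $\Delta\ge24$, we conclude that $P\le\exp(4-\Delta^2/16\tau^2)$.

The other tail is symmetric. Integrating both tails gives
$$\sum_{i\text{ near}}q_i(t)|t_i-\bar t|\le C\tau.$$
By (10) with $t''=t$, each near $\xi_i$ is within $|t_i-\bar t|+o(\tau)$ of $R\sin((\bar t-t)/R)$. The remaining indices contribute $O(1/N)$ to the mean deviation from this number, by (7). Centring at $\bar\xi$ instead at most doubles the mean deviation. This proves (9).

**Step 4. No single match dominates.** We have $\dot q_i=q_i(\xi_i-\bar\xi)/\tau^2$, and (9) holds at every real point. Hence
$$\|q(t')-q(t)\|_1\le C_1|t'-t|/\tau.$$
Let $\kappa=q_i(t)$ be the largest entry of $q(t)$. Consider the rows $m$ whose positions are within $\kappa\tau/(8C_1)$ of $t$. There are at least $\kappa\tau/(4C_1)-1$ of them, and each has $\|q(m+s)-q(t)\|_1\le\kappa/8$.

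If such a row has an entry $V_{mj}>1/2$, Lemma 2(b) gives $q_j(t)>1/8$. There are fewer than 8 such columns, and each contains at most one entry above $1/2$. Every other row under consideration has $V_{mi}\ge\kappa/4$ by Lemma 2(b), so there are at most $4/\kappa$ of those. Thus $\kappa\tau/(4C_1)\le9+4/\kappa$, which gives
$$\max_iq_i(t)\le C/\sqrt\tau.\tag{11}$$

**Step 5. Analytic continuation.** Let $z=t+iy$ with $|y|\le c_0\tau$, where $c_0$ is a small absolute constant. Since
$$u(z)=\cosh(y/R)\,u(t)+iR\sinh(y/R)\,\dot u(t),$$
we can write $w_j(z)=w_j(t)e^{a_j+i\eta\xi_j}$, with real $a_j,\eta$ satisfying $|a_j|\le2y^2/\tau^2$ and $|\eta|\le2|y|/\tau^2$. By (9),
$$\sum_jw_j(z)=e^{i\eta\bar\xi}(1+\delta)\sum_jw_j(t),\qquad|\delta|\le e^{2c_0^2}-1+2c_0C_1\le\tfrac12.\tag{12}$$
The sum has no zeros in the strip, so $\varphi$ extends to a holomorphic $N$-periodic function there. On the real axis $|\varphi(t)-\varphi(0)|\le4R^2$. Together with (12), this gives $|\varphi(z)-\varphi(0)|\le CN^2$ throughout the strip.

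Equation (12) also gives $|q_j(z)|\le4q_j(t)$. By (11), $q(z)$ lies in the domain of Lemma 2(c). Therefore $\psi=\varphi+\tau^2\Theta(q)$ extends holomorphically and periodically to the strip, with $|\psi(z)-\psi(0)|\le CN^2$.

**Step 6. Conclusion.** Apply Lemma 3 to $\psi-\psi(0)$ and substitute into (5):
$$F_\gamma(U_{s'})\ge F_\gamma(U_s)-CN^3e^{-c\tau}.$$
The pose $s$ was arbitrary, so we may exchange $s$ and $s'$. Q.E.D.

### 3.3 Networks without Match Variables

These are easier, because there are no multipliers to control.

**Proposition 2.** For $200\log N\le\sigma\le\sqrt N$ and a regular image, $F_{\rm el}(U_s)$ and $F_{\rm cor}(U_s)$ vary with $s$ by at most $CN^3e^{-2\pi\sigma}$.

**Proof:** Fix $i$ and let $f(z)=\exp((u(z)\cdot x_i-R\rho_i)/\sigma^2)$. Then $|f|\le e^2$ on $|\operatorname{Im}z|\le\sigma$. By Lemma 3, $\sum_mf(m+s)$ varies by at most $CNe^{-2\pi\sigma}$. Its largest term is at least $1/e$, so its logarithm obeys a bound of the same form. Finally $K_{mi}=e^{-(\rho_i-R)^2/2\sigma^2}f(m+s)$. Sum over $i$ in (2) and use $\sigma^2\le N$. QED

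This reflects the familiar damping of Bragg peaks in perturbed lattices (Yakir, 2020). Higher-order correlations can reveal periodicity that pair correlations miss (Klatt et al., 2020), but on the ring the order must be large. Say that a symmetric statistic has *order at most $r$* if it is a sum of bounded functions, each depending on at most $r$ image dots. The following argument uses the orthogonal decomposition of (Hoeffding, 1948).

**Proposition 3.** Let $\sigma\le\sqrt N$ and $1\le r\le\sigma/\sqrt{\log N}$. Suppose $S$ is real, has order at most $r$, and has standard deviation at most $v$ under every pose. Then $\mathbb E_sS$ varies with $s$ by at most $Cv\,e^{-\sigma^2/3r}$.

**Proof:** The function $f(s)=\mathbb E_sS$ is entire and 1-periodic. Put $y=\sigma^2/(2\pi r)\le R$. Let $L_m$ be the ratio of the Gaussian density with complex mean $u(m+s+iy)$ to that with mean $u(m+s)$, evaluated at $x_m$. The squared Hermitian distance between these means is at most $2y^2$. Hence $\mathbb E_sL_m=1$ and $\mathbb E_s|L_m|^2\le e^{2y^2/\sigma^2}$.

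The products $\prod_{m\in J}(L_m-1)$ are mutually orthogonal, and those with $|J|>r$ are orthogonal to $S$. Expanding $f(s+iy)=\mathbb E_s[S\prod_mL_m]$ and applying Cauchy–Schwarz gives
$$|f(s+iy)-f(s)|\le vN^{r/2}e^{ry^2/\sigma^2}\le ve^{0.53\sigma^2/r}.$$
Taking Fourier coefficients, and using that $f$ is real on the real axis, we get
$$|\hat f(j)|\le\frac{ve^{0.53\sigma^2/r}}{e^{|j|\sigma^2/r}-1}\qquad(j\ne0).$$
Sum over $j$. QED

## 4 RECOGNITION ERRORS

Flatness leaves open whether the sign of an exponentially small difference carries information. We settle the recognition question by adding parts which carry almost no information themselves, but whose fluctuations decide the comparison.

### 4.1 Models with Distant Parts

**Lemma 4.** Let $\tau\le\sigma\le\sqrt N$. Suppose a model of $O(N)$ dots is divided into parts whose centres are at least $N^{10}$ apart. Suppose each part and its image dots lie within distance $N$ of the part's centre. Then each of the four objectives equals the sum of its values on the parts, up to $O(N^{-5})$.

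**Proof:** For (2), terms joining different parts are exponentially smaller than terms within a part. For (1), block-diagonal matrices show that the objective is at most the sum over parts.

Conversely, comparison with the true permutation shows that an optimal $V$ has $\sum V_{mi}|x_i-u_m|^2=O(N^3)$. Its total mass between different parts is therefore $\mu=O(N^{-17})$. Delete this mass. In each block the total row deficit equals the total column deficit, so the deficits can be filled within the block.

The distance term increases by $O(N^2\mu)$. Each entry changes by at most $\mu$, and the entropy summands are Hölder continuous with exponent $1/2$. The entropy term thus changes by $O(\tau^2N^2\sqrt\mu)=O(N^{-5})$. QED

In both constructions below, the hypothesis on the image dots holds with probability $1-o(1)$.

### 4.2 The Bayesian Temperature

Let $U$ consist of the ring $U_0$ and one dot at $v=(N^{10},0)$. Let $U'$ consist of $U_{1/2}$ and one dot at $v'=v+(1,0)$. Neither model depends on $\sigma$.

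**Theorem 2.** There is a constant $C$ such that, for these models and any sequence $C\log N\le\sigma\le\sqrt N$, the following hold.

(a) The Bayes rule has error at most $16\pi^2\sigma^2/N+o(1)$. This part also holds for smaller $\sigma$.

(b) At $\beta=1$, every threshold rule for $F_0$, $F_1$, $F_{\rm el}$ or $F_{\rm cor}$ has error $1/2+o(1)$, uniformly in the threshold.

**Proof:** For (a), discard the distant dot and apply Proposition 1.

For (b), choose $C$ so that the bounds of Theorem 1 and Proposition 2 are $o(1)$. By Lemmas 1 and 4, with probability $1-o(1)$ the difference $F(U)-F(U')$ is within $o(1)$ of the contribution of the distant image dot $x$. For $F_0$, $F_1$ and $F_{\rm el}$ this contribution is
$$\tfrac12\big(|x-v|^2-|x-v'|^2\big).$$
For $F_{\rm cor}$ it is
$$\sigma^2\big(e^{-|x-v'|^2/2\sigma^2}-e^{-|x-v|^2/2\sigma^2}\big).$$

Let $\zeta$ be a standard planar Gaussian vector. Since $\sigma\to\infty$, under either model $(F(U)-F(U'))/\sigma$ converges in distribution to $\zeta_1$ in the first case, and to $\zeta_1e^{-|\zeta|^2/2}$ in the second. Both limits have continuous distribution functions, so the distribution functions converge uniformly. Every threshold is therefore crossed with the same probability under the two models, up to $o(1)$. Q.E.D.

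### 4.3 Lower Temperatures

Theorem 1 does not cover very low temperatures, so one might hope to repair the net by annealing past $\beta=1$. A larger example rules this out, with a smaller polynomial gap.

Fix $0<\epsilon<1/4$ and an integer $k>1/(2\epsilon)$. Add to $U$ a collection of $N$ regular $k$-gons of radius $a=N^{1/4}$, with all parts separated as in Lemma 4. Add to $U'$ the same $k$-gons, each turned through $\pi/k$ about its centre. Both models now have $(k+1)N+1$ dots.

**Theorem 3.** For these models and any sequence $N^{1/4+\epsilon}\le\sigma=o(\sqrt N)$, the Bayes rule has error $o(1)$. Every threshold rule for $F_0$ or $F_1$ has error $1/2+o(1)$, uniformly in the threshold and in $\beta\in[1,\infty]$.

**Proof:** The first assertion follows from Proposition 1. By Lemma 4, with probability $1-o(1)$,
$$F_\gamma(U)-F_\gamma(U')=T_{\rm ring}+T_{\rm rest}+o(1),$$
where $T_{\rm rest}$ is a sum of independent contributions from the single dot and the $k$-gons.

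**Step 1. The added parts are uninformative.** Put $h=a/\sigma$, and let $e_1^\alpha,\dots,e_k^\alpha$ be the vertices of a unit regular $k$-gon at angle $\alpha$. Centre the image of one $k$-gon and divide by $\sigma$. Its density relative to the standard Gaussian on $(\mathbb R^2)^k$ is
$$L_\alpha(\zeta)=\frac{e^{-kh^2/2}}{k!}\sum_\pi\exp\Big(h\sum_ie^\alpha_{\pi(i)}\cdot\zeta_i\Big).$$
The coefficient of $h^j$ in the sum is a trigonometric polynomial in $\alpha$ of degree at most $j$. It has period $2\pi/k$, so it is constant when $j<k$. Hence, for $h\le1$,
$$|L_\alpha-L_{\alpha'}|\le Ch^k|\zeta|^ke^{C|\zeta|},\qquad L_\alpha\ge ce^{-C|\zeta|}.$$
The $\chi^2$ divergence is thus $O(h^{2k})$. The Kullback–Leibler divergence for all the $k$-gons together is $O(N^{1-2k\epsilon})=o(1)$, and the single dot adds $1/2\sigma^2$. By Pinsker's inequality, the two laws of $T_{\rm rest}$ are within $o(1)$ in total variation.

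It now suffices to find, for each $\tau$, a number $M\ge1$ with two properties. First, $|T_{\rm ring}|\le M$ with probability $1-o(1)$. Second, $T_{\rm rest}$ has probability $o(1)$ of lying in any given interval of length $4M$. Indeed, the distribution function of the full difference is then uniformly within $o(1)$ of that of $T_{\rm rest}$, under either model.

**Step 2. The case $\tau\ge N^{1/4}\log N$.** Condition (4) holds, so Theorem 1 lets us take $M=1$. The single dot contributes an independent Gaussian with standard deviation $\sigma$. Every interval of length 4 therefore has probability $O(1/\sigma)$.

**Step 3. The case $\tau<N^{1/4}\log N$.** We take $M=N$. For fixed $V$, the ring's objective in (1) has second derivative in $s$ equal to
$$R^{-2}\sum_{m,i}V_{mi}\,u(m+s)\cdot x_i.$$
On a regular image this is at most $2N$. At a joint minimizer $(s_*,V_*)$ the first derivative in $s$ vanishes. Hence
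$$0\le F_\gamma(U_s)-F_\gamma(U_{s_*})\le N(s-s_*)^2.$$
By periodicity, $|T_{\rm ring}|\le N$.

Relative to its centre, a $k$-gon has image dots $\sigma\zeta_i+O(a)$, with independent standard Gaussian $\zeta_i$. Its contribution to the difference is $a\sigma Y+O(a^2+\tau^2)$, where
$$Y=\max_\pi\sum_ie^{\pi/k}_{\pi(i)}\cdot\zeta_i-\max_\pi\sum_ie^0_{\pi(i)}\cdot\zeta_i.$$
The error bound is deterministic, and $(a^2+\tau^2)/a\sigma=O(N^{-\epsilon}\log^2N)$.

The function $Y$ is Lipschitz. It is not constant, since it vanishes at $\zeta=0$ and is positive at $\zeta_i=e_i^{\pi/k}$. After division by $a\sigma$, the $N$ contributions are therefore independent and identically distributed, with variance bounded below and third moment bounded above. By the Berry–Esseen theorem, any interval of length $4N$ has probability
$$O\Big(\frac{N}{a\sigma\sqrt N}+\frac1{\sqrt N}\Big)=O(N^{-\epsilon}).$$
Adding the independent single dot preserves this bound. Q.E.D.

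## 5 THE LARGEST POSSIBLE LOSS

In Theorem 2 the Bayes rule has error below $1/4$ at $\sigma=c\sqrt N$, while the nets fail at $\sigma=C\log N$. For the mean field and Bethe nets, no example can widen this gap by more than a factor $O(\log N)$.

**Theorem 4.** Let $U,U'$ be any two planar models of $n$ dots. Suppose the Bayes rule has error at most $1/4$ at jitter $\sigma_*$. Then at every jitter $\sigma\le c\sigma_*/\sqrt n$, choosing the model with smaller $F_\gamma$ at $\beta=1$ has error at most $(2/e)^n$, for $\gamma\in\{0,1\}$.

**Proof:** Let $W^2=\min_\pi\sum_m|u_m-u'_{\pi(m)}|^2$. Number the models by this best matching. An observer who is told the labels has error $\Phi(-W/2\sigma_*)$, where $\Phi$ is the normal distribution function, and scrambling cannot reduce the error. Since $\Phi(-1/2)>1/4$, we have $W\ge\sigma_*$.

By symmetry, suppose the image comes from $U$. Except with probability $(2/e)^n$, we have $\sum_i|Z_i|^2\le4n\sigma^2$. Assume this. Tile the plane by squares of side $\sigma$, and let $n_i$ count the dots of $U$ in the square containing $u_i$.

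For $U$, try the matrix with $V_{mi}=1/n_i$ when $u_m$ and $u_i$ share a square, and $V_{mi}=0$ otherwise. It is doubly stochastic, and $\sum V_{mi}|x_i-u_m|^2\le12n\sigma^2$. Using $H_\gamma\ge H_0-1$,
$$F_\gamma(U)\le7n\sigma^2-\sigma^2\sum_i\log n_i.\tag{13}$$

For $U'$, take any doubly stochastic $V$ and put $Q=\sum V_{mi}|u_i-u'_m|^2$. Birkhoff's theorem gives $Q\ge W^2$. Also
$$\sum_{m,i}V_{mi}|x_i-u'_m|^2\ge Q/2-4n\sigma^2.$$
Summing square by square shows that
$$\sum_in_i^{-1}e^{-|u_i-u'_m|^2/8\sigma^2}\le C_0$$
for an absolute constant $C_0$. Gibbs' inequality, applied to each row, then gives
$$\sum_mH_\gamma(V_m)\le\sum_mH_0(V_m)\le\sum_i\log n_i+\frac Q{8\sigma^2}+n\log C_0.$$
Substituting these bounds into (1) and subtracting (13),
$$F_\gamma(U')-F_\gamma(U)\ge W^2/8-Cn\sigma^2.$$
This is positive when $\sigma\le c\sigma_*/\sqrt n$. Q.E.D.

## 6 DISCUSSION

At the Bayesian temperature and with the best threshold, the worst-case factor in jitter tolerance lost by the mean field net lies between $c\sqrt N/\log N$ and $C\sqrt N$. The same holds for the Bethe net. On the ring the lost information is cheap to recover, since the product $\Pi$ takes $O(N)$ operations.

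One way to interpret the example is through the net number of matches that cross a point of the ring. For a permutation this flux is an integer. Its role in one-dimensional matching is described by (Biskup and Richthammer, 2015), and in a Bayesian setting by (Fan et al., 2026). Turning the model by half a spacing calls for half a unit of flux. No permutation supplies that, whereas a doubly stochastic matrix can. Theorem 1 shows that it can do so at exponentially small cost.

The results have definite limits. They concern the values of the objectives, so they do not exclude other computations on the state of a net. The product $\Pi$ needs every dot, and we make no claim for grammars with dot deletion or clutter. Two quantitative questions remain open: the logarithmic gap between Theorems 2 and 4, and whether the loss $N^{1/4-\epsilon}$ in Theorem 3 can be increased when the temperature is chosen freely.
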